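\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sonc}{\mathrm{sonc}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\myspan}{span}

\title[Optimal representations of the dual SONC cone]{Optimal representations of the dual cone of sums of non-negative circuit polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

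\begin{abstract}
Let $\cA\subseteq\N_0^n$ consist of $m$ exponents, $p$ of them even, and let $C_{\sonc}(\cA)$ be the associated cone of sums of non-negative circuit polynomials. We describe $(C_{\sonc}(\cA))^*$ by relative entropy and power inequalities on auxiliary exponents. The smallest such description is optimal among all lifts by three-dimensional convex cones, even those which only approximate the cone within a finite factor. For two variables and degree polynomial in $m$, the size drops from the known $O(pm)$ to $m^{o(1)}(p^{4/3}m^{2/3}+m)$, which is best possible up to the factor $m^{o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

A certificate of non-negativity is useful in optimization only if it can be found by a convex program of moderate size. For sparse polynomials, the sums of non-negative circuit polynomials (SONC) of Iliman and de Wolff \cite{IdW} and the closely related SAGE functions of Chandrasekaran and Shah \cite{CS} provide such certificates. Both rest on the arithmetic-geometric mean inequality, as do the earlier agiforms of Reznick \cite{Rez}.

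Let $\cA\subseteq\N_0^n$ be finite and non-empty, and put
\[
 \cE=\cA\cap(2\N_0)^n,\qquad m=|\cA|,\qquad p=|\cE|.
\]
We call the points of $\cE$ \emph{even} and the other points of $\cA$ \emph{odd}. A \emph{circuit} is a pair $(S,\beta)$, where $S\subseteq\cE$ is affinely independent, $|S|\ge2$ and $\beta\in\cA\cap\relint\conv S$.

\begin{definition}
The \emph{SONC cone} $C_{\sonc}(\cA)$ is the convex cone generated by the monomials $x^\alpha$, $\alpha\in\cE$, and by the non-negative polynomials supported on $S\cup\{\beta\}$ for some circuit $(S,\beta)$. Its dual $(C_{\sonc}(\cA))^*\subseteq\R^{\cA}$ refers to the pairing $v(\sum c_\alpha x^\alpha)=\sum c_\alpha v_\alpha$.
\end{definition}

Exponents outside $\conv\cE$ give unconstrained coordinates of the dual cone, so we assume $\cA\subseteq\conv\cE$ throughout.

Dressler, Naumann and Theobald \cite[Theorem 3.1]{DNT} described the dual cone with one relative entropy inequality for each circuit $(S,\beta)$ and each point of $S$. Murray, Chandrasekaran and Wierman \cite{MCW} identified the SONC cone with a polynomial version of the SAGE cone, which leads to a description with $O(pm)$ such inequalities. To our knowledge, this is the best general bound so far. Katth\"an, Naumann and Theobald \cite{KNT} gave a projection-free description by reduced circuits (see also \cite{FdW}), and Papp \cite{Papp} used generalized power cones. Second-order representations were obtained in \cite{Ave,MW,NT}. For a single weighted geometric mean, Wang \cite{Wang} and Blanco and Mart\'inez-Ant\'on \cite{BM} related small second-order representations to the mediated sets of \cite{Rez}.

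Here we determine the smallest representation when the cones may be chosen freely. We attach relative entropy and power inequalities to the links of a \emph{network}, whose nodes may lie outside $\cA$, and characterize the networks which describe $(C_{\sonc}(\cA))^*$. If $\sigma(\cA)$ is their least size, then no lift by three-dimensional convex cones uses fewer than $\sigma(\cA)$ cones, see Theorem~\ref{th:main}. The cones need not be semialgebraic, linear constraints are not counted, and the bound persists for approximations within any finite factor. The theorem also covers cones of higher dimension. For all polynomials of degree at most $d$ in a fixed number $n\ge2$ of variables, $\Theta(d^{2n}/k^2)$ cones of dimension $k$ are necessary and sufficient (Corollary~\ref{co:dense}). For $n=2$ and $k=3$ we find the exact number (Corollary~\ref{co:bivariate}).

Auxiliary exponents can save a power of $m$. For every bivariate support of degree at most $d$, we construct a description with
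\[
 O_\varepsilon\big(m^\varepsilon(\log d)^3\,(p^{4/3}m^{2/3}+m)\big)
\]
relative entropy inequalities, and we show that the exponents are optimal, see Theorem~\ref{th:planar}. For $p=m^{1/4}$ and polynomial degree, this is $m^{1+o(1)}$ in place of $m^{5/4}$.

Several of our tools are borrowed. The balancing condition on networks extends the idea of mediated sets, and auxiliary rational exponents already occur in \cite{MW}. The lower bound starts from the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT}, and the planar construction adapts multi-level range searching \cite{Mat}. Obstructions based on neighborliness \cite{Ave,Sau} rule out lifts by low-dimensional cones altogether, so they do not apply here. The main new step is to use the multiplicative ergodic theorem to read off the auxiliary exponents from an arbitrary lift.

Section~\ref{se:networks} introduces networks and lifts. Section~\ref{se:dual} proves the main theorem and treats dense supports. Section~\ref{se:sparse} contains the smaller representations for supports with few even exponents.

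\section{Circuit inequalities and networks}\label{se:networks}

For $\gamma\in\conv\cE$, let $F(\gamma)$ be the smallest face of $\conv\cE$ containing $\gamma$, and let
\[
 \Lambda(\gamma)=\Big\{\lambda\in\R_+^{\cE}:\ \sum\lambda_\alpha=1,\ \sum\lambda_\alpha\alpha=\gamma\Big\}.
\]
We write $v^\lambda=\prod_{\alpha\in\cE}v_\alpha^{\lambda_\alpha}$, with $0^0=1$. We also set $0\log\frac0y=0$ for $y\ge0$ and $y\log\frac y0=\infty$ for $y>0$. For a circuit, $\lambda(S,\beta)\in\Lambda(\beta)$ denotes the barycentric coordinates of $\beta$ with respect to $S$. The circuit is \emph{reduced} if $\cE\cap\conv S\subseteq S\cup\{\beta\}$.

\begin{prop}[{\cite[Theorem 3.5]{KNT}}]\label{pr:knt}
Every $v\in(C_{\sonc}(\cA))^*$ is non-negative on $\cE$. For $v\in\R^{\cA}$ non-negative on $\cE$, the following are equivalent.
\begin{enumerate}
\item $v\in(C_{\sonc}(\cA))^*$.
\item $|v_\beta|\le v^\lambda$ for all $\beta\in\cA$ and $\lambda\in\Lambda(\beta)$.
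\item $|v_\beta|\le v^{\lambda(S,\beta)}$ for all reduced circuits $(S,\beta)$.
\end{enumerate}
\end{prop}

\begin{definition}
A \emph{network} $G$ consists of a finite node set $\Gamma$ with $\cA\subseteq\Gamma\subseteq\conv\cE$ and of \emph{links} of two kinds:
\begin{itemize}
\item \emph{arcs} $(\gamma;\delta)$, where $\delta\in F(\gamma)\setminus\{\gamma\}$;
\item \emph{forks} $(\gamma;\delta,\delta')$, where $\delta\ne\delta'$ and $\gamma=\mu\delta+(1-\mu)\delta'$ with $0<\mu<1$.
\end{itemize}
The node $\gamma$ is the \emph{tail} of the link, and $\delta,\delta'$ are its \emph{heads}. The \emph{size} of $G$ is its number of links. Let $D(G)$ be the set of $v\in\R^{\cA}$ for which there are $w\in\R_+^\Gamma$ and $\tau_\gamma\in\R^n$, $\gamma\in\Gamma$, such that $w_\alpha=v_\alpha$ on $\cE$, $w_\beta\ge|v_\beta|$ on $\cA\setminus\cE$, and
\begin{align}
 w_\gamma\log\frac{w_\gamma}{w_\delta}&\le(\gamma-\delta)^T\tau_\gamma&&\text{for all arcs }(\gamma;\delta),\label{eq:arc}\\
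 w_\gamma&\le w_\delta^{\mu}\,w_{\delta'}^{1-\mu}&&\text{for all forks }(\gamma;\delta,\delta').\label{eq:fork}
\end{align}
\end{definition}

\begin{definition}
A node $\gamma$ is \emph{balanced} in $U\subseteq\Gamma$ if it is the tail of a fork with both heads in $U$, or if
\[
 \gamma\in\conv\{\delta\in U:(\gamma;\delta)\text{ is an arc}\}.
\]
A set $S\subseteq\Gamma$ \emph{carries} $\gamma$ if there is a set $U\ni\gamma$, called a \emph{witness}, such that every node of $U\setminus S$ is balanced in $U$. The network is \emph{complete} if $S$ carries $\beta$ for every circuit $(S,\beta)$. Let $\sigma(\cA)$ be the least size of a complete network.
\end{definition}

A convex combination equal to $\gamma$ involves only points of $F(\gamma)$. In constructions we may therefore list arcs freely and discard those violating $\delta\in F(\gamma)$. To \emph{join} $\gamma$ to $S$ means to add the arcs from $\gamma$ to $S\setminus\{\gamma\}$. If $\gamma\in\conv S$, then $S$ carries $\gamma$ afterwards. Joining every point of $\cA$ to $\cE$ gives $\sigma(\cA)\le p(m-1)$, and this is essentially the description from \cite{CS,MCW}.

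\begin{lemma}\label{le:carry}
Suppose that $S$ carries $\gamma$ with witness $U$.
\begin{enumerate}
\item $U\subseteq\conv S$.
\item For every affine function $h$ there is a path in $U$ from $\gamma$ to $S$, each step leading from the tail of a link to a head, along which $h$ does not increase.
\item If $S'$ carries all points of $S$, then $S'$ carries $\gamma$.
\item If $S$ is affinely independent, $S'\subseteq S$ and $\gamma\in\conv S'$, then $S'$ carries $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
A balanced node is a convex combination of heads of its links which lie in $U$. So it is not a vertex of $\conv U$, which gives (1). One of these heads is smaller than the node in the lexicographic order given by $(h,x_1,\dots,x_n)$, which gives (2). For (3), take the union of the witnesses. For (4), intersect $U$ with the face $\conv S'$ of $\conv S$.
\end{proof}

Call $(\beta,\ell)$ a \emph{linear pair} if $\ell$ is a line and $\beta\in\cA$ lies strictly between two points of $\cE\cap\ell$. By Lemma~\ref{le:carry}(1), a complete network has a link with tail $\beta$ and heads on $\ell$. Hence
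\begin{equation}\label{eq:linear}
 \sigma(\cA)\ \ge\ \text{number of linear pairs}.
\end{equation}

\begin{example}\label{ex:line}
If $\cA$ lies on a line and $m\ge2$, the forks on consecutive triples form a complete network. So $\sigma(\cA)=m-2$ by \eqref{eq:linear}.
\end{example}

\subsection*{Conic lifts}
A \emph{lift} of a convex set $R$ is a representation
\[
 R=\pi\big((K_1\times\dots\times K_r)\cap L\big),
\]
where the \emph{factors} $K_i\subseteq\R^{k_i}$ are convex cones, $L$ is an affine subspace and $\pi$ is linear. We call $k_i$ the dimension of the factor. Free variables and linear inequalities correspond to one-dimensional factors. Each inequality \eqref{eq:arc} is one exponential cone, and each inequality \eqref{eq:fork} is one power cone. Thus $D(G)$ has a lift with one three-dimensional factor per link and otherwise only one-dimensional factors.

\section{Optimal representations of the dual cone}\label{se:dual}

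For $\kappa\ge1$, a \emph{$\kappa$-relaxation} is a convex set $R\supseteq(C_{\sonc}(\cA))^*$ whose elements are non-negative on $\cE$ and satisfy $|v_\beta|\le\kappa\,v^{\lambda(S,\beta)}$ for all circuits. The dual cone itself is a $1$-relaxation. Our main result is the following.

\begin{thm}\label{th:main}
\begin{enumerate}
\item A network $G$ satisfies $D(G)=(C_{\sonc}(\cA))^*$ if and only if it is complete. For this it suffices that $S$ carries $\beta$ for all reduced circuits $(S,\beta)$.
\item Let $1\le\kappa<\infty$. If a $\kappa$-relaxation has a lift with factors of dimensions $k_1,\dots,k_r$, then
\begin{equation}\label{eq:main}
 \sigma(\cA)\ \le\ |\{i:k_i=3\}|+\sum_{i:\,k_i\ge4}k_i(k_i-1).
\end{equation}
\end{enumerate}
\end{thm}

We record two consequences. For even $d$, let $\cA_d=\{\alpha\in\N_0^n:\alpha_1+\dots+\alpha_n\le d\}$.

\begin{cor}\label{co:exact}
Among all lifts of $(C_{\sonc}(\cA))^*$ with factors of dimension at most three, the least number of three-dimensional factors is exactly $\sigma(\cA)$. The same holds for $C_{\sonc}(\cA)$. Moreover, the dual cone is described by linear constraints and at most $2\sigma(\cA)$ relative entropy inequalities.
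\end{cor}

\begin{cor}\label{co:dense}
Fix $n\ge2$, let $d\ge4n$ be even and $3\le k\le|\cA_d|$. Among all lifts of $(C_{\sonc}(\cA_d))^*$ with factors of dimension at most $k$, the least number of factors of dimension at least three is $\Theta_n(d^{2n}/k^2)$. The lower bound holds for every $\kappa$-relaxation.
\end{cor}

The next two lemmas give the first part of the theorem.

\begin{lemma}\label{le:sound}
Every network satisfies $(C_{\sonc}(\cA))^*\subseteq D(G)$.
\end{lemma}

\begin{proof}
For $v$ in the dual cone and $\gamma\in\conv\cE$, put $w_\gamma=\inf\{v^\lambda:\lambda\in\Lambda(\gamma)\}$. By Proposition~\ref{pr:knt}, $w=v$ on $\cE$ and $w\ge|v|$ on $\cA$. Convex combinations of the vectors $\lambda$ show that \eqref{eq:fork} holds for all $\delta,\delta'\in\conv\cE$.

If $w_\gamma=0$, then $\tau_\gamma=0$ satisfies \eqref{eq:arc}. Let $w_\gamma>0$. Some $\lambda\in\Lambda(\gamma)$ is positive on all of $\cE\cap F(\gamma)$, so $v$ is positive there. Hence $\log w$ is a finite convex function on $F(\gamma)$. It has a subgradient $y$ at the relative interior point $\gamma$, and $\tau_\gamma=w_\gamma y$ satisfies \eqref{eq:arc}.
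\end{proof}

\begin{lemma}\label{le:max}
Let $(S,\beta)$ be a circuit. The inequality $|v_\beta|\le v^{\lambda(S,\beta)}$ holds on $D(G)$ if and only if $S$ carries $\beta$.
\end{lemma}

\begin{proof}
Let $U$ be a witness and let $(v,w,\tau)$ be feasible. For $\varepsilon>0$, choose an affine function $h$ with $h(\alpha)=\log(w_\alpha+\varepsilon)$ on $S$, and put $u_\gamma=w_\gamma e^{-h(\gamma)}$. Suppose that $\max_Uu>1$, and let $\gamma$ be a vertex of the convex hull of the maximizers. Then $\gamma\notin S$, so $\gamma$ is balanced in $U$. We obtain a convex combination $\gamma=\sum\mu_\delta\delta$ of other nodes of $U$, with positive weights, such that
\[
 u_\gamma\le\prod u_\delta^{\mu_\delta}.
\]
For a fork this is \eqref{eq:fork}. For arcs it follows by summing \eqref{eq:arc} with the weights $\mu_\delta$, which eliminates $\tau_\gamma$. So all these $\delta$ are maximizers, a contradiction. Thus $u_\beta\le1$, and $\varepsilon\to0$ gives the inequality.

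Now suppose that $S$ does not carry $\beta$. Start with $U_0=\Gamma$. As long as some $\gamma_j\in U_{j-1}\setminus S$ is not balanced in $U_{j-1}$, put $U_j=U_{j-1}\setminus\{\gamma_j\}$. The final set $U_t$ contains $S$ but not $\beta$. On $U_t$ put $\psi(\gamma)=0$ and $y_\gamma=0$.

For $j=t,\dots,1$, first choose $\psi(\gamma_j)>0$ sufficiently large compared with all choices made so far. Since $\gamma_j$ is not balanced in $U_{j-1}$, strict separation then gives $y_{\gamma_j}\in\R^n$ with
\[
 \psi(\gamma_j)+y_{\gamma_j}^T(\delta-\gamma_j)\le0\quad\text{for all arcs $(\gamma_j;\delta)$ with $\delta\in U_{j-1}$.}
\]
Put $w=e^\psi$ and $\tau_\gamma=w_\gamma y_\gamma$. As $\psi\ge0$, the inequalities of these arcs hold, and so do those of all links with tail in $U_t$. Every other link has a tail $\gamma_j$ and a head $\gamma_i$ with $i<j$, and its inequality holds because $\psi(\gamma_i)$ is large. Thus $v=w|_{\cA}$ lies in $D(G)$, while $v_\beta>1=v^{\lambda(S,\beta)}$.
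\end{proof}

For the second part of the theorem we use the following version of the factorization theorem from \cite{GPT}.

\begin{lemma}\label{le:factor}
Let $R\ne\emptyset$ have a lift with factors of dimensions $k_1,\dots,k_r$, and put $k_0=1$. One can assign vectors $b_i(v)\in\R^{k_i}$ to the points $v\in R$, and vectors $a_i(h)\in\R^{k_i}$ to the linear forms $h$ that are non-negative on $R$, such that
\[
 h(v)=\sum_{i=0}^ra_i(h)^Tb_i(v)
\]
and all summands are non-negative.
\end{lemma}

\begin{proof}
Let $K=K_1\times\dots\times K_r$. Replace each $K_i$ by the cone generated by the projection of $K\cap L$ to $\R^{k_i}$. This does not change $K\cap L$, and every relative interior point of $K\cap L$ now lies in $\relint K$ \cite[Theorem 6.6, Corollary 6.8.1]{Roc}. So strong conic duality applies. It gives $a_i(h)\in K_i^*$ and $a_0(h)\ge0$ with $h(\pi(b))=a_0(h)+\sum_{i\ge1}a_i(h)^Tb_i$ for $b\in K\cap L$. Put $b_0(v)=1$, and let $(b_i(v))_{i\ge1}\in K\cap L$ be a preimage of $v$.
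\end{proof}

Fix $\kappa\ge1$. We work with functions on $\Z^n$ and write $e_\alpha(x)=e^{\alpha^Tx}$. For a circuit $c=(S,\beta)$ with $\lambda=\lambda(S,\beta)$, put
\[
 f_c=\sum_{\alpha\in S}\lambda_\alpha e_\alpha-\kappa^{-1}e_\beta.
\]
A \emph{decomposition of type $(k_0,\dots,k_r)$} is a family of functions $g_i^{c,y}:\Z^n\to\R_+$, indexed by $0\le i\le r$, circuits $c$ and $y\in\Z^n$, such that
\begin{equation}\label{eq:decomp}
 \sum_{i=0}^rg_i^{c,y}(x)=f_c(x-y)
\end{equation}
and each space $W_i=\myspan\{g_i^{c,y}:c,y\}$ has dimension at most $k_i$. We set $V=\sum_iW_i+\myspan\{e_\alpha:\alpha\in\cA\}$.

The functions $g_i^{c,y}$ need not have any regularity. We will replace them by functions that behave like exponential sums, using the multiplicative ergodic theorem for $\Z^n$.

\begin{prop}[{\cite[Theorem 2.4]{BRH}}]\label{pr:oseledets}
Let $\Z^n$ act ergodically by measure-preserving maps on a standard probability space $\Omega$. Let $M:\Z^n\times\Omega\to\mathrm{GL}_k(\R)$ be measurable with $M(z+z',\omega)=M(z,z'\omega)M(z',\omega)$, and let $M(z,\cdot)$ be bounded for each $z$. Then there are finitely many $\gamma\in\R^n$ and, almost everywhere, a measurable splitting $\R^k=\bigoplus_\gamma E_\gamma(\omega)$ such that $M(z,\omega)E_\gamma(\omega)=E_\gamma(z\omega)$ and
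\[
 \log\|M(z,\omega)u\|=\gamma^Tz+o(|z|)\quad\text{for }0\ne u\in E_\gamma(\omega),\ |z|\to\infty.
\]
\end{prop}

Given a finite splitting $V=\bigoplus_\gamma V_\gamma$ indexed by points of $\R^n$, write $g_\gamma$ for the components of $g\in V$, and put $\spec g=\{\gamma:g_\gamma\ne0\}$.

\begin{lemma}\label{le:ergodic}
If a decomposition of type $(k_0,\dots,k_r)$ exists, then there is one of the same type with a splitting $V=\bigoplus_\gamma V_\gamma$ such that:
\begin{enumerate}
\item $e_\alpha\in V_\alpha$ for $\alpha\in\cA$, and $W_i=\bigoplus_\gamma(W_i\cap V_\gamma)$ for all $i$.
\item If $g,g'\in V$ and $0\le g\le g'$, then $\spec g\subseteq\conv\spec g'$.
\item If $g\in W_i$ is non-negative, $\gamma$ is a vertex of $\conv\spec g$ and $\dim(W_i\cap V_\gamma)=1$, then $g_\gamma\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of all decompositions of the given type, with the topology of pointwise convergence. We have $0\le g_i^{c,y}(x)\le f_c(x-y)$, and the dimension bounds are expressed by vanishing minors. So $\Omega$ is a non-empty compact metrizable space. Put $(T_zg)(x)=g(x+z)$. The group $\Z^n$ acts continuously on $\Omega$ by
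\[
 z\cdot(g_i^{c,y})_{i,c,y}=(T_zg_i^{c,y+z})_{i,c,y}.
\]
As the group is abelian, there is an invariant Borel probability measure, and an extremal one is ergodic. Fix such a measure. The map $T_z$ sends $W_i(\omega)$ onto $W_i(z\omega)$ and $V(\omega)$ onto $V(z\omega)$.

Choose $\rho>\max_{\alpha\in\cA}|\alpha|$, where $|\cdot|$ is the Euclidean norm, and put
\[
 \|g\|^2=\sum_{x\in\Z^n}g(x)^2e^{-2\rho|x|}.
\]
This norm is finite on $V(\omega)$, and $\|T_zg\|\le e^{\rho|z|}\|g\|$. By dominated convergence, the inner products of the spanning functions depend continuously on $\omega$. So the dimensions of $W_i(\omega)$ and $V(\omega)$ are measurable and invariant, hence almost surely constant. The Gram--Schmidt process, applied in a fixed order, gives measurable orthonormal bases. In these bases, the maps $T_z$ satisfy the hypotheses of Proposition~\ref{pr:oseledets}. We obtain splittings
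\[
 V(\omega)=\bigoplus V_\gamma(\omega),\qquad W_i(\omega)=\bigoplus W_{i,\gamma}(\omega).
\]

For every one-dimensional space $W_{i,\gamma}(\omega)=\R u$, put
\[
 \theta_{i,\gamma}(\omega)=\frac{\min\{\|u^+\|,\|u^-\|\}}{\|u\|},
\]
where $u^\pm$ are the positive and negative parts of $u$. This function is measurable. By Poincar\'e recurrence, almost every $\omega$ has the following property for all these $(i,\gamma)$ and all $z\in\Z^n$:
\begin{equation}\label{eq:recurrence}
 \theta_{i,\gamma}((tz)\omega)\to0\ \text{ as }t\to\infty,\ t\in\N,\quad\text{implies}\quad\theta_{i,\gamma}(\omega)=0.
\end{equation}
Fix such an $\omega$ along whose orbit all the splittings exist.

Call $z\in\Z^n$ \emph{generic} if the numbers $\gamma^Tz$ are distinct for the finitely many indices $\gamma$ of the splittings. Positive multiples of generic vectors are dense in $\R^n$. For generic $z$ and $0\ne g\in V$, one component dominates, so
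\begin{equation}\label{eq:growth}
 \lim_{t\to\infty}\tfrac1t\log\|T_{tz}g\|=\max_{\gamma\in\spec g}\gamma^Tz.
\end{equation}
If $g\in W_{i,\gamma}$, or if $g=e_\gamma$ with $\gamma\in\cA$, the left side is $\gamma^Tz$ for all generic $z$. This forces $\spec g=\{\gamma\}$ and proves (1), with $W_i\cap V_\gamma=W_{i,\gamma}$. If $0\le g\le g'$, then $\|T_{tz}g\|\le\|T_{tz}g'\|$, so \eqref{eq:growth} gives (2).

For (3), put $u=g_\gamma$. Since $g\ge0$, we have $u^-\le|g-u|$. Choose a generic $z$ with $\gamma^Tz>\delta^Tz$ for all other $\delta\in\spec g$. By \eqref{eq:growth},
\[
 \|T_{tz}u^-\|\,/\,\|T_{tz}u\|\to0.
\]
As $T_{tz}u$ spans $W_{i,\gamma}((tz)\omega)$, property \eqref{eq:recurrence} gives $u^+=0$ or $u^-=0$. In the first case the displayed ratio would equal $1$. Hence $u\ge0$.
\end{proof}

\begin{lemma}\label{le:extract}
If a decomposition of type $(1,k_1,\dots,k_r)$ exists, then \eqref{eq:main} holds.
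\end{lemma}

\begin{proof}
Take a decomposition as in Lemma~\ref{le:ergodic}. Let $\Gamma_i=\{\gamma:W_i\cap V_\gamma\ne0\}$, so that $|\Gamma_i|\le\dim W_i\le k_i$. For each $i$, create links as follows.
\begin{itemize}
\item If $\dim W_i\ge4$, take all arcs between points of $\Gamma_i$.
\item If $\dim W_i=3$ and $\Gamma_i$ consists of three collinear points, take their fork.
\item If $\dim W_i=3$ and $\Gamma_i=\{\gamma,\delta\}$ with $\dim(W_i\cap V_\gamma)=2$, take the arc $(\gamma;\delta)$.
\end{itemize}
In all other cases take no link. The number of links is at most the right side of \eqref{eq:main}. For the moment we ignore the restrictions to $\conv\cE$ and its faces.

Suppose that $g\in W_i$ is non-negative and that $g_\gamma$ takes a negative value. We claim that one of the following holds:
\begin{enumerate}
\item[(a)] $(\gamma;\delta)$ is an arc for every $\delta\in\spec g\setminus\{\gamma\}$;
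\item[(b)] $\gamma$ is the tail of a fork with both heads in $\spec g$.
\end{enumerate}
This is clear if $\dim W_i\ge4$, so let $\dim W_i\le3$. Since $g\ge0$, we have $\spec g\ne\{\gamma\}$. If $\dim(W_i\cap V_\gamma)\ge2$, we are therefore in the third case above, and (a) holds. Otherwise $\gamma$ is not a vertex of $\conv\spec g$, by Lemma~\ref{le:ergodic}(3). Then $\spec g$ consists of three collinear points with $\gamma$ in the middle, and (b) holds.

Now fix a circuit $c=(S,\beta)$. Write $g_i=g_i^{c,0}$ and $U=\bigcup_i\spec g_i$. Then $\beta\in U$, because $(f_c)_\beta\ne0$. We show that every $\gamma\in U\setminus S$ is balanced in $U$. The components $(g_i)_\gamma$ are not all zero, and their sum is $0$ or $-\kappa^{-1}e_\beta$. So the set $I$ of indices for which $(g_i)_\gamma$ takes a negative value is non-empty, and $\sum_{i\in I}(g_i)_\gamma\le0$. If (b) holds for some $g_i$ with $i\in I$, we are done. Otherwise (a) holds for all of them. For $j\in I$ we have
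\[
 0\le g_j\le\sum_{i\in I}g_i\le g':=\sum_{i\in I}\big(g_i-(g_i)_\gamma\big).
\]
Lemma~\ref{le:ergodic}(2) gives $\gamma\in\conv\spec g'$. By (a), every point of $\spec g'$ lies in $U$ and is the head of an arc with tail $\gamma$. So $\gamma$ is balanced in $U$.

In particular $U\subseteq\conv S\subseteq\conv\cE$. We may thus take the node set $\cA\cup(\conv\cE\cap\bigcup_i\Gamma_i)$, and discard all links leaving it and all arcs violating the face condition. The result is a complete network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $S$ carries $\beta$ for all reduced circuits, then $D(G)$ is the dual cone by Proposition~\ref{pr:knt} and Lemmas~\ref{le:sound} and~\ref{le:max}. If $D(G)$ is the dual cone, then it satisfies all circuit inequalities, so $G$ is complete by Lemma~\ref{le:max}. This proves (1).

For (2), let $R$ be a $\kappa$-relaxation. For $x\in\Z^n$, the point evaluation $v(x)=(e^{\alpha^Tx})_{\alpha\in\cA}$ lies in the dual cone, and hence in $R$. For a circuit $c=(S,\beta)$ with $\lambda=\lambda(S,\beta)$ and $y\in\Z^n$, put
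\[
 h_{c,y}(v)=\sum_{\alpha\in S}\lambda_\alpha e^{-\alpha^Ty}v_\alpha-\kappa^{-1}e^{-\beta^Ty}v_\beta.
\]
By the arithmetic-geometric mean inequality, $h_{c,y}(v)\ge e^{-\beta^Ty}(v^\lambda-\kappa^{-1}v_\beta)\ge0$ on $R$. Moreover $h_{c,y}(v(x))=f_c(x-y)$. By Lemma~\ref{le:factor}, the functions $g_i^{c,y}(x)=a_i(h_{c,y})^Tb_i(v(x))$ form a decomposition of type $(1,k_1,\dots,k_r)$. Lemma~\ref{le:extract} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:exact}]
The first statement follows directly from the theorem. For the last one, replace each fork by two arcs, which preserves completeness.

The system defining $D(G)$ is strictly feasible: take $w_\gamma=e^{|\gamma|^2}$, $\tau_\gamma=2w_\gamma\gamma$ and $v_\beta=0$ for odd $\beta$. Since $C_{\sonc}(\cA)$ is closed \cite[Proposition 2.10]{KNT}, conic duality gives it a lift with the dual factors and free variables. Conversely, apply Lemma~\ref{le:factor} to any lift of $C_{\sonc}(\cA)$. For $\kappa=1$, the coefficient vectors of the $h_{c,y}$ are points of this cone, and the $v(x)$ are non-negative linear forms on it. We again obtain a decomposition, and Lemma~\ref{le:extract} applies.
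\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:dense}]
Let $t=\lfloor d/(4n)\rfloor$. At least $t^n(1-\sum_{j\ge2}j^{-2})\ge t^n/3$ vectors $u\in\{1,\dots,t\}^n$ are primitive. For each of them and each $a\in\{0,\dots,t\}^n$, the point $2a+u$ and the line through $2a$ and $2a+2u$ form a linear pair. These pairs are distinct, so $\sigma(\cA_d)\ge t^{2n}/3$. Now \eqref{eq:main} gives the lower bound.

For the upper bound, use the network joining $\cA_d$ to $\cE$, where $m=\Theta_n(d^n)$. If $k<n+2$, take one factor per arc. Otherwise split $\cA_d$ into $O_n(m/k)$ groups of size at most $k/(n+2)$. The inequalities \eqref{eq:arc} with tail in one given group and head in a second given group define a convex cone in at most $k$ variables. Take one factor for each ordered pair of groups.
\end{proof}

\subsection*{The case of dense bivariate polynomials}
In two variables, the bound \eqref{eq:linear} is attained for $\cA_d$. Let $\varphi$ be Euler's totient function.

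\begin{cor}\label{co:bivariate}
Let $n=2$ and $d=2N\ge2$. For every linear pair $(\beta,\ell)$ of $\cA_d$, take the fork $(\beta;\beta-u,\beta+u)$, where $u\in\Z^2$ is a primitive direction vector of $\ell$. This network is complete and of least size, and
\[
 \sigma(\cA_d)=3\sum_{j=1}^{N}\varphi(j)\binom{N-j+2}{2}+3\sum_{j=1}^{\lfloor N/2\rfloor}\varphi(j)\binom{N-2j+2}{2}.
\]
\end{cor}

\begin{proof}
If $|S|=2$, the lattice points of $\conv S$ form a witness. Let $(S,\beta)$ be a reduced circuit with $|S|=3$. If $\beta$ were odd, $\frac12\conv S$ would be a unimodular triangle. The three barycentric coordinates of $\beta$ would then be positive multiples of $\frac12$, which is impossible. So $\beta$ is even, and $S=\{\beta+2u_1,\beta+2u_2,\beta+2u_3\}$. By Pick's theorem, any two of the $u_i$ form a basis of $\Z^2$, and $u_1+u_2+u_3=0$.

We claim that $\beta-2u_i\in\cA_d$ for some $i$. As $\beta$ is an even interior point of $\conv\cA_d$, both points $\beta\pm(2,0)$ lie in $\cA_d$. After renumbering, $(1,0)=au_2+bu_3$ with integers $a,b\ge0$. If $ab=0$, then $(1,0)\in\{u_2,u_3\}$ and the claim holds. Otherwise $-u_1=u_2+u_3$ lies in $\conv\{u_2,u_3,(1,0)\}$, so $\beta-2u_1\in\cA_d$.

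Renumber so that $\beta-2u_1\in\cA_d$. Then the network contains the forks
\[
 (\beta;\beta-u_1,\beta+u_1),\quad(\beta+u_1;\beta,\beta+2u_1),\quad(\beta-u_1;\beta+2u_2,\beta+2u_3).
\]
Hence $S\cup\{\beta,\beta\pm u_1\}$ is a witness. The network is complete by Theorem~\ref{th:main}(1), and it has least size by \eqref{eq:linear}.

It remains to count. Linear pairs with odd $\beta$ correspond to sets $\{a,a+u\}\subseteq\frac12\cE$ with $u$ primitive, and those with even $\beta$ to sets $\{a,a+2u\}\subseteq\frac12\cE$. If $z\in\Z^2$ has $\max\{|z_1|,|z_2|,|z_1+z_2|\}=j\le N$, then exactly $\binom{N-j+2}{2}$ points $a$ satisfy $a,a+z\in\frac12\cE$. For $j>N$ there are none. Up to sign, there are $3\varphi(j)$ primitive vectors with a given $j$.
\end{proof}

For $d=2,4,6$ the optimal sizes are $3$, $15$ and $42$. From $\sum_{j\le t}\varphi(j)\sim3t^2/\pi^2$ we get $\sigma(\cA_d)\sim\frac{15}{256\pi^2}d^4$, which is less than a tenth of $pm\sim d^4/16$.

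\section{Supports with few even exponents}\label{se:sparse}

For dense supports in fixed dimension $n\ge2$, the order $pm$ cannot be improved. If $p$ is much smaller than $m$, many odd exponents can share auxiliary nodes. We begin with a bound valid in every dimension.

\begin{prop}\label{pr:arrangement}
Every support satisfies $\sigma(\cA)\le(n+1)m+p^{n^2+1}$.
\end{prop}

\begin{proof}
In the affine hull of $\cE$, consider the arrangement of all hyperplanes spanned by points of $\cE$. It has at most $p^{n^2}$ vertices. Join those in $\conv\cE$ to $\cE$. For $\beta\in\cA$, the smallest closed cell containing $\beta$ is a polytope, and it lies in $\conv S$ for every circuit $(S,\beta)$. Join $\beta$ to at most $n+1$ vertices of this cell whose convex hull contains $\beta$. The network is complete by Lemma~\ref{le:carry}(3).
\end{proof}

In the plane, we obtain the correct exponents over the whole range of $p$.

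\begin{thm}\label{th:planar}
Let $n=2$.
\begin{enumerate}
\item For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that all $\cA\subseteq\{0,\dots,d\}^2$, $d\ge2$, satisfy
\[
 \sigma(\cA)\le C_\varepsilon\,m^\varepsilon(\log d)^3\,(p^{4/3}m^{2/3}+m).
\]
\item There is a constant $c>0$ such that for all $m\ge3$ and $2\le p\le m$, some support of degree $m^{O(1)}$, with at most $m$ exponents and at most $p$ even ones, satisfies $\sigma(\cA)\ge c\,(p^{4/3}m^{2/3}+m)$.
\end{enumerate}
\end{thm}

The set $\cE$ may span on the order of $p^3$ triangles. We first cover them by a family of nearly quadratic size.

\begin{lemma}\label{le:triangles}
Let $\cA\subseteq\{0,\dots,d\}^2$. There are a network of size $O(p^2\log^2d)$ and a family $\cT$ of $O(p^2\log^2d)$ triangles in $\conv\cE$ with the following property. For every affinely independent triple $S\subseteq\cE$, the set $\conv S$ is covered by three members of $\cT$ whose vertices are carried by $S$.
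\end{lemma}

\begin{proof}
After the linear map $(x_1,x_2)\mapsto((d+1)x_1+x_2,x_2)$, the points of $\cE$ have distinct integer abscissas of size $O(d^2)$. Let $S=\{a,b,c\}$, ordered by abscissa. Let $b'$ be the point of $[a,c]$ with the same abscissa as $b$, and put $h=|b-b'|$. Choose $z\in[b',b]$ such that $|b-z|$ is an integer power of two in $(h/4,h/2]$.

Let $J$ be the interval of slopes of the lines through $a$ which meet $[z,b]$. Choose $i\in\Z$ with $|J|/2<2^i\le|J|$, and choose $s\in J\cap2^i\Z$. Let $\ell_a$ be the line through $a$ with slope $s$, and let $y_a$ be its intersection with $[z,b]$. Define $\ell_c$ and $y_c$ in the same way. The two lines meet in a point $u$ whose abscissa lies between those of $a$ and $c$. Hence $u\in[a,y_a]\cup[c,y_c]$. Also $z\in\conv\{a,c,u\}$. So the triangles $abz$, $bcz$ and $acu$ cover $\conv S$, and we put them into $\cT$.

Join $z$ to $\cE$, and join $y_a$ and $y_c$ to $\{b,z\}$. Mark $a,y_a,u$ on $\ell_a$ and $c,y_c,u$ on $\ell_c$. After doing this for all triples, connect consecutive marked points on each line by arcs in both directions. Then $S$ carries $z$, and hence $y_a$ and $y_c$. Two marked points on a line carry all marked points between them, so $S$ carries $u$ as well.

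For the count, note that $h$ and $|J|$ lie between $d^{-O(1)}$ and $d^{O(1)}$. Given $b$, there are thus $O(\log d)$ possibilities for $z$. The slope $s$ differs from the slopes of both $ab$ and $ac$ by less than $8\cdot2^i$. So $\ell_a$ has $O(\log d)$ possibilities given $(a,b)$, and also $O(\log d)$ possibilities given $(a,c)$. The analogous statements hold for $\ell_c$. The triangle $acu$ and the markings of $u$ are determined by $(a,c,\ell_a,\ell_c)$. The triangle $abz$, the markings of $a$ and $y_a$, and the arcs from $y_a$ to $\{b,z\}$ are determined by $(a,b,z,\ell_a)$, and likewise on the side of $c$. Each of these tuples takes $O(p^2\log^2d)$ values. Finally, the points $z$ are joined to $\cE$ by $O(p^2\log d)$ arcs.
\end{proof}

The next lemma follows the usual primal-dual recursion of range searching (see \cite{Mat}). We include the proof because we also need the separating polygons. Here, segments and points count as polygons.

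\begin{lemma}\label{le:range}
Given $M$ triangles and $m$ points in the plane, there are triples $(B_\nu,Q_\nu,\cT_\nu)$, each consisting of a subset of the points, a convex polygon with $O(1)$ vertices and a subset of the triangles, such that:
\begin{enumerate}
\item $B_\nu\subseteq Q_\nu\subseteq\Delta$ for all $\Delta\in\cT_\nu$;
\item if a given point $\beta$ lies in a given triangle $\Delta$, then $(\beta,\Delta)\in B_\nu\times\cT_\nu$ for some $\nu$;
\item $\sum_\nu(|B_\nu|+|\cT_\nu|)=O_\varepsilon(\Phi(M,m))$ for any fixed $\varepsilon>0$, where
\[
 \Phi(M,m)=(Mm)^\varepsilon\big((Mm)^{2/3}+M+m\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the cutting lemma \cite{CF} in the following form. Given $N$ lines and $q\ge2$, any bounded set can be covered by $O(q^2)$ cells, each crossed by at most $N/q$ of the lines. Every cell is the relative interior of a convex polygon with $O(1)$ vertices, and a line crosses a cell if it meets the cell without containing it.

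For $0\le j\le3$, replace the triangles by \emph{ranges} which are intersections of $j$ closed halfplanes, and let the $Q_\nu$ be intersections of $O(j+1)$ halfplanes. We may assume that no boundary line of a range is vertical. Let $F_j(M,m)$ be the least value of the sum in (3), in the worst case over at most $M$ ranges and at most $m$ points. Then $F_0(M,m)\le M+m$.

Let $j\ge1$ and $m\ge q^2$. Apply the cutting lemma to the boundary lines of the last halfplanes of the ranges. Split the points into $O(q^2)$ groups of size at most $2m/q^2$, each within one cell. For each group, recurse on the ranges whose line crosses the cell. For any other range, the last halfplane misses the cell or contains its closure. For the ranges of the latter kind, drop the last halfplane, solve the problem for $j-1$, and intersect the resulting sets $Q_\nu$ with the closed cell. With an absolute constant $C$, this gives
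\begin{equation}\label{eq:rec}
 F_j(M,m)\le Cq^2\big(F_j(M/q,2m/q^2)+F_{j-1}(M,m)\big).
\end{equation}

For $M\ge q^2$, the same recurrence holds with the roles of the two arguments exchanged. To see this, treat upper and lower last halfplanes separately. Represent $\{x_2\ge sx_1+t\}$ by the point $(s,t)$, and a point $\beta$ by the halfplane $\{(s,t):s\beta_1+t\le\beta_2\}$. Apply the cutting lemma in the $(s,t)$-plane and group the ranges. In place of the closed cell, use the intersection of the halfplanes represented by its vertices. This set lies in every halfplane represented by a point of the cell, and it contains every $\beta$ whose halfplane contains the cell. In both recurrences, halfplanes are added to $Q_\nu$ only when $j$ decreases.

If $M,m<q^3$, take single points for the $Q_\nu$. Otherwise assume, by symmetry, that $m\ge\max\{M,q^3\}$. Then $qM\le(Mm)^{2/3}$, and therefore
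\[
 q^2\Phi(M/q,2m/q^2)\le3(2/q^3)^\varepsilon\,\Phi(M,m).
\]
Choose $q=q(\varepsilon)$ with $3C(2/q^3)^\varepsilon\le\frac12$. Induction on $j$ and on the size of the instance in \eqref{eq:rec} gives $F_j=O_\varepsilon(\Phi)$. For $j=3$, discard the triples with empty $B_\nu$ or $\cT_\nu$. The remaining $Q_\nu$ are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:planar}]
(1) By Example~\ref{ex:line}, we may assume that $\cE$ is not collinear. Start with the network of Lemma~\ref{le:triangles}, and apply Lemma~\ref{le:range} to $\cT$ and $\cA$. Join each point of $B_\nu$ to the vertex set of $Q_\nu$, and each vertex of $Q_\nu$ to the vertex set of each $\Delta\in\cT_\nu$. By Lemma~\ref{le:carry}(3), every affinely independent triple $S\subseteq\cE$ now carries all of $\cA\cap\conv S$. Every pair in $\cE$ extends to such a triple, so the network is complete by Lemma~\ref{le:carry}(4).

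Its size is $O_\varepsilon(\Phi(M,m))$ with $M=O(p^2\log^2d)$. Since $p^2\le p^{4/3}m^{2/3}$, this is
\[
 O_\varepsilon\big(m^{3\varepsilon}(\log d)^{2+2\varepsilon}(p^{4/3}m^{2/3}+m)\big).
\]
Decreasing $\varepsilon$ gives the claim.

(2) Two even points with $m-2$ odd points between them give $\sigma(\cA)=m-2$. It remains to obtain the term $p^{4/3}m^{2/3}$ for $p\ge24$. We use a grid configuration of the kind which shows that the Szemer\'edi--Trotter bound \cite{ST} is sharp, and we round it to keep the degree small. Put
\[
 P=\lfloor p/24\rfloor,\quad B=\lfloor(m/(3P))^{1/3}\rfloor\ge2,\quad H=32B^2P^2,\quad\eta=\frac{2P}{H}=\frac1{16B^2P}.
\]
We describe the exponents after division by $H$. The even ones are $(0,i)$ for $0\le i\le P+2$ and $(1,j)$ for $1\le j\le P+1$. Let
\[
 Z=\big\{(s/t,y):\ 0<s<t\le B,\ \gcd(s,t)=1,\ y\in\tfrac1t\Z\cap[1,P+1]\big\}.
\]
For each $z\in Z$, include an odd exponent $\beta_z$ with $\|\beta_z-z\|_\infty\le1/H$. These points lie in $\conv\cE$. There are $2P+4\le p$ even exponents and at most $2P+4+B^3P\le m$ exponents in total. The degree is $O(HP)=m^{O(1)}$.

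Consider the segments from $a=(0,i)$ to $a'=(1,j)$ with $1\le i,j\le P+1$. Their slopes are integers in $[-P,P]$, and each segment contains a point of $Z$ for every abscissa $s/t$. So the number of incidences between $Z$ and the segments is
\[
 (P+1)^2\sum_{t=2}^B\varphi(t)=\Omega(P^2B^2)=\Omega(p^{4/3}m^{2/3}).
\]

Fix a complete network and an incidence $z\in[a,a']$. The point $\beta_z$ has vertical distance at most $\eta$ from the segment, and its abscissa lies in $[\frac1{2B},1-\frac1{2B}]$. It therefore lies in a triangle with vertices $a$, $a'$ and $a\pm(0,1)$, and these vertices carry it. Apply Lemma~\ref{le:carry}(2) to the vertical distance from $[a,a']$, which is affine on the triangle. We get a path from $\beta_z$ to $a$ or $a'$ which stays within vertical distance $\eta$ of the segment. It starts inside the strip $|x_1-z_1|\le4\eta$ and ends outside. Let $(\gamma,\delta)$ be its first step leaving the strip.

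This step determines the incidence. Distinct abscissas in $Z$ differ by at least $1/B^2>8\eta$, so $\gamma$ determines $z_1$. Two segments within vertical distance $\eta$ of $\gamma$ differ at the abscissa $z_1$ by at most $2\eta+8P\eta<1/B$, so they pass through the same $z$. Two distinct segments through $z$ differ by more than $4\eta$ outside the strip, so $\delta$ determines the segment. Each link accounts for at most two steps. Hence the size of the network is at least half the number of incidences.
\end{proof}

By Corollary~\ref{co:exact}, the upper bounds of this section also bound the number of relative entropy inequalities, up to a factor of two. By Theorem~\ref{th:main}, the lower bound applies to all lifts with factors of bounded dimension, and to all $\kappa$-relaxations.

\section{Final remarks and open questions}

The proof of Theorem~\ref{th:main} does not use that the exponents are integral, and \cite{KNT} proves Proposition~\ref{pr:knt} also for signomials. With $\cE=\cA\subseteq\R^n$, the theorem therefore holds for the dual SAGE cone as well.

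Completeness of a given network can be tested, circuit by circuit, with the deletion procedure in the proof of Lemma~\ref{le:max}. We do not give an efficient method for finding a smallest network for an arbitrary support, and the complexity of approximating $\sigma(\cA)$ is left open. We also do not know whether the factor $m^\varepsilon(\log d)^3$ in Theorem~\ref{th:planar} can be removed, or what the correct exponents of $p$ and $m$ are for fixed $n\ge3$.

\end{document}
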